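# Random Inducing Points Are Polynomially Suboptimal for Uniform Convergence in Sparse Kernel-Based Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Gaussian process and Nyström regression summarize $n$ observations through $m$ inducing points, which are often sampled at random. The uniform error bounds of Vakili, Scarlett, Shiu and Bernacchia (2022) contain a factor $\sqrt{\lambda_{\max}}$, where $\lambda_{\max}$ is the spectral error of the Nyström approximation. We show that this factor reflects a real instability of the sparse mean. After a simple sharpening, their bound is attained up to logarithms by uniformly random inducing points on uniform data. This holds for every Matérn kernel in every dimension $d\ge2$, over a polynomial range of $m$. The cause is a spike that forms where a few inducing points are nearly collinear. For the exponential kernel on the two-dimensional torus we find the exact rate: when $m\le n^{10/21}$, the worst-case uniform error is $m^{-1/20+o(1)}$, whereas a grid achieves $m^{-1/4}$. In the plane, the error can diverge when the smoothness is below $\sqrt2-1$, even for a target drawn from the model's own prior. On the torus, this threshold is sharp.

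## 1 Introduction

Kernel ridge regression and Gaussian process (GP) regression are usually scaled to large datasets by restricting the predictor to the span of $m\ll n$ kernel translates. The Nyström method (Williams and Seeger, 2001) and the sparse variational GP (Titsias, 2009) both lead to this predictor. Confidence bands and black-box optimization require it to be accurate at every point of the domain.

Vakili et al. (2022) gave guarantees of this kind. In their analysis, the quality of the inducing points enters through one number, $\lambda_{\max}$. When the budget $m$ is slightly larger than the maximal information gain $\gamma_n$, random sampling keeps $\lambda_{\max}$ bounded, and the sparse model converges as fast as the exact one. For smaller budgets, their confidence intervals widen by a factor of order $\sqrt{\lambda_{\max}}$.

Smaller budgets matter for Matérn kernels, since $\gamma_n\asymp n^{d/(2\nu+d)}$ is large when the smoothness $\nu$ is small. One might hope that the extra factor is an artifact of the proof. Indeed, interpolating noise-free values at $m$ random points has uniform error $\tilde O(m^{-\nu/d})$, and the sparse mean fits the same space of functions to far more data. We show that it can nevertheless be polynomially worse.

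**Contributions and paper structure.** Section 2 fixes the setting. In Section 3, we sharpen the confidence interval of Vakili et al. (Theorem 3.1). We then identify a configuration of boundedly many inducing points, which we call a *needle*, that attains the sharpened bound (Theorem 3.2).

In Section 4, we show that random inducing points contain needles. For an explicit $\alpha=\alpha(\nu,d)>0$, their worst-case uniform error is at least
$$m^{-\nu/d}\min\{m^{\alpha},\sqrt{\gamma_n/m}\}$$
up to logarithms (Theorem 4.1). This matches the upper bound whenever $\gamma_n^{1/(1+2\alpha)}\le m\le\gamma_n$. It applies to uniform subsampling and to ridge leverage score (RLS) sampling.

In Section 5, we prove that the lower bound has the right exponent for all $m\le\gamma_n$ on the two-dimensional torus when $1/3\le\nu\le1/2$ (Theorem 5.1). The consistency threshold $\nu=\sqrt2-1$ follows.

### 1.1 Related Work

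Most analyses of sparse regression concern average errors. Rudi et al. (2015) proved optimal $L^2$ rates for random inducing points, Burt et al. (2020) bounded the KL divergence from both sides, and Nieman et al. (2022) obtained contraction rates. Pointwise guarantees were given by Calandriello et al. (2019) and Vakili et al. (2022), and by Travis and Ray (2023) for spectral inducing variables. To our knowledge, the best previous lower bound for our problem is the dimension count $m^{-\nu/d}$, which does not distinguish random points from a grid.

**Stability of least squares.** Least squares projection onto univariate splines is bounded in $L^\infty$ for all knot sequences (Shadrin, 2001). This fails for bivariate finite elements (Oswald, 2008). Hangelbroek et al. (2011) proved boundedness for certain Sobolev kernels with quasi-uniform centers. Coalescing kernel translates are familiar from flat limits (Driscoll and Fornberg, 2002), and Nielsen (2026) used centers on a short segment to disprove Bernstein inequalities for Gaussian and rational kernels. Our construction needs a tuned departure from collinearity, and it is robust enough to occur by chance.

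**Error amplification.** Misspecification can be amplified by the square root of the dimension in specially constructed linear models (Lattimore et al., 2020). Maran and Szepesvári (2026) showed that the amplification is only logarithmic for exact regression with univariate periodic Matérn kernels. Random points are also nearly optimal as *sampling* points for Sobolev functions (Krieg and Sonnleitner, 2024). The loss found here comes from using them as centers for least squares.

## 2 Sparse Approximations and Matérn Models

### 2.1 Sparse Regression

We observe $y_i=f(x_i)+\epsilon_i$ at inputs $X_n=(x_1,\dots,x_n)$. Let $\mathcal H_k$ be the reproducing kernel Hilbert space (RKHS) of $k$, with norm $\|\cdot\|_k$. For a finite set $Z$ of inducing points, let $\kappa(x,x')=k_Z^\top(x)k_{Z,Z}^{-1}k_Z(x')$, so that $\mathcal H_\kappa=\operatorname{span}\{k(\cdot,z):z\in Z\}$. For fixed $\tau>0$, the sparse mean is
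$$\bar\mu_n=\arg\min_{g\in\mathcal H_\kappa}\sum_{i=1}^n(y_i-g(x_i))^2+\tau^2\|g\|_k^2=V_n^\top(\cdot)Y_n .$$
We write $\sigma_n^2$ and $\bar\sigma_n^2$ for the exact and sparse variational posterior variances, and $\lambda_{\max}$ for the largest eigenvalue of $k_{X_n,X_n}-\kappa_{X_n,X_n}$.

Let $Tf=V_n^\top(\cdot)f_{X_n}$ be the sparse mean computed from noise-free data. We study
$$\mathcal E(Z)=\sup_{\|f\|_k\le1}\|f-Tf\|_\infty .$$
By Jensen's inequality, lower bounds on $\mathcal E(Z)$ also apply to the worst-case expected error under independent zero-mean noise.

### 2.2 Kernels, Datasets and Inducing Points

Fix $d\ge2$ and $\nu>0$, and set
$$s=\nu+\tfrac d2,\qquad p=2\nu+\tfrac d2,\qquad \rho=n^{-1/(2s)},\qquad\gamma_n=\rho^{-d}.$$
The Matérn kernel has spectral density $\hat k(\omega)=c_0\langle\omega\rangle^{-2s}$, where $\langle\omega\rangle^2=\omega_0^2+|\omega|^2$ and $c_0,\omega_0>0$. Its maximal information gain is of order $\gamma_n$ (Janz et al., 2026). We treat two domains.

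- On the **cube** $\mathcal X=[0,1]^d$, $k$ is the usual Matérn kernel, and we regard $\mathcal H_k$ as a space of functions on $\mathbb R^d$.
- On the **torus** $\mathcal X=\mathbb R^d/\mathbb Z^d$, $k$ is its periodization, with frequencies $\omega\in2\pi\mathbb Z^d$.

Results hold on both unless stated otherwise. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $\mathcal X$. The fill distance is $h_Z=\sup_{x\in\mathcal X}\operatorname{dist}(x,Z)$. We also define
$$\|u\|_A^2=\sum_{i=1}^nu(x_i)^2+\tau^2\|u\|_k^2 .$$

**Assumption 2.1 (Evenly spread data).** For a constant $C_0$ and all $u\in\mathcal H_k$,
$$C_0^{-1}n\|u\|_2^2\le\|u\|_A^2\le C_0\big(n\|u\|_2^2+\|u\|_k^2\big).$$

**Assumption 2.2 (Random inducing points).** For i.i.d. uniform points $U_1,U_2,\dots$ and a deterministic $m'=O(m)$,
$$\{U_1,\dots,U_m\}\subseteq Z\subseteq\{U_1,\dots,U_{m'}\}.$$

**Lemma 2.3.**

1. I.i.d. uniform inputs satisfy Assumption 2.1 with probability tending to one.
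2. For such inputs, a uniform subsample satisfies Assumption 2.2. So does, with probability tending to one, independent RLS sampling with any ridge in $[\tau^2,n]$ and expected sample size $\Theta(m)\to\infty$.
3. On the torus, for large $n$, the uncertainty reduction dataset of Vakili et al. (2022, Section 4.1) satisfies Assumption 2.1. This dataset takes $x_i\in\arg\max\bar\sigma_{i-1}$, using inducing points with $\lambda_{\max}\le\tau^2$ at each step.

The proof is in Appendix F. Constants $c,C>0$ may depend on the kernel, on $\tau$, and on the constants in our assumptions, but not on $n$ or $m$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log m$.

## 3 Confidence Intervals and the Role of $\lambda_{\max}$

### 3.1 A Sharper Upper Bound

Vakili et al. (2022, Theorem 3.5) bound the bias at $x$ by $(2+\sqrt{\lambda_{\max}}/\tau)\|f\|_k\,\bar\sigma_n(x)$. A short argument replaces $\bar\sigma_n$ by $\sigma_n$, whose maximum is much smaller when $m\ll\gamma_n$.

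**Theorem 3.1.** For any kernel, inputs and inducing points,
$$|f(x)-Tf(x)|\le\sqrt{1+\lambda_{\max}/\tau^2}\,\|f\|_k\,\sigma_n(x).$$
If the noise terms are independent, $R$-sub-Gaussian, and independent of $(X_n,Z)$, then for each $x$, with probability at least $1-\delta$,
$$|\bar\mu_n(x)-Tf(x)|\le\tfrac R\tau\sqrt{2\log(2/\delta)}\,\sigma_n(x).$$

The proof is in Appendix B. Under Assumption 2.1, the theorem gives
$$\mathcal E(Z)\le C\sqrt{(1+\lambda_{\max})\gamma_n/n}.\tag{1}$$
We next show that (1) cannot be improved.

### 3.2 Nearly Collinear Inducing Points

Fix an integer $j\ge p$. Since $p>1$, we have $j\ge2$. Given $h>0$, $t\in(0,1)$ and $K\ge1$, put
$$r=th,\qquad\varepsilon=t^ph .$$
Points $z_0,\dots,z_j$ form a *needle* if there is a unit vector $e$ such that $z_i=z_0+a_ie+w_i$, with $w_i\perp e$ and
$$2ir\le a_i\le(2i+1)r,\qquad|w_i|\le\varepsilon\ \ (i<j),\qquad K\varepsilon\le|w_j|\le2K\varepsilon .$$
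The needle is *isolated in $Z$* if $Z\cap B(z_0,h)=\{z_0,\dots,z_j\}$, where $B$ denotes an open ball.

The intuition is as follows. If the points were exactly collinear, the $j$-th divided difference of their kernel translates would be a narrow spike. Moving $z_j$ off the line adds a small multiple of a transverse derivative of $k$, which is a wide function. Our choice of $\varepsilon$ gives the two parts comparable $L^2$ norms within $B(z_0,h)$. Least squares uses the wide part to fit the target, and can obtain it only with the spike attached.

**Theorem 3.2.** Under Assumption 2.1, there are constants $K_0,t_0,c>0$ with the following property. Let $K=K_0$ if $j>p$, and $K=K_0\sqrt{\log(1/t)}$ if $j=p$. If $Z$ contains an isolated needle with $h\le1/8$, $t\le t_0$ and $r\ge\rho$, then
$$\mathcal E(Z)+r^\nu\ \ge\ \frac cK\Big(\frac h{h_Z}\Big)^{s}h^\nu\,t^{-d/2}.$$
On the cube, we also require $B(z_0,h)\subset[1/4,3/4]^d$ and $h^M\le n^{-1/2}$ for a fixed integer $M$, on which the constants may depend.

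**Corollary 3.3.** On the torus, under Assumption 2.1, let $Z$ be any nonempty set for which $\lambda_{\max}(Z)$ exceeds a sufficiently large constant. One can add $\lfloor p\rfloor+2$ points to obtain a set $Z'$ with
$$\mathcal E(Z')\ge c\sqrt{\lambda_{\max}(Z)\,\gamma_n/n}.$$

Both proofs are in Appendix C. Adding points cannot increase $\lambda_{\max}$, so $Z'$ attains (1) up to a constant factor.

## 4 Sparse Regression with Random Inducing Points

### 4.1 Lower Bound on the Uniform Error

Define
$$q=d+(\lceil p\rceil-1)\big(1+p(d-1)\big),\qquad\alpha=\frac d{2q}.$$

**Theorem 4.1.** Let $m\to\infty$ with $m\le\gamma_n$. On the cube, suppose also that $n\le m^{O(1)}$. With probability tending to one, the following holds for all $X_n$ and $Z$ satisfying Assumptions 2.1 and 2.2:
$$\tilde\Omega\Big(m^{-\nu/d}\min\big\{m^\alpha,\sqrt{\gamma_n/m}\big\}\Big)\ \le\ \mathcal E(Z)\ \le\ \tilde O\Big(m^{-\nu/d}\sqrt{\gamma_n/m}\Big).$$
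On the same event,
$$\|\bar\sigma_n\|_\infty=\tilde O(m^{-\nu/d}),\qquad\sup_{\|f\|_k\le1}\|f-Tf\|_2=\tilde O(m^{-s/d}).$$

The proofs for this section are in Appendix D. The upper bound is (1), so random inducing points attain (1) up to logarithms when $m\ge\gamma_n^{1/(1+2\alpha)}$. When $m$ is polynomially smaller than $\gamma_n$, the error exceeds even the model's *widest* error bar by a polynomial factor. The $L^2$ rate is unaffected.

### 4.2 Extension to Gaussian Process Targets

The function attaining $\mathcal E(Z)$ depends on $Z$. The same loss occurs for a typical draw from the prior, which does not.

**Corollary 4.2.** Let $f\sim\mathrm{GP}(0,k)$ be independent of the inputs, the inducing points and the noise. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\|f-\bar\mu_n\|_\infty\ge\delta\,\mathcal E(Z).$$

### 4.3 Avoiding the Loss

The rate $m^{-\nu/d}$ can be restored in two ways.

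**Proposition 4.3.** Suppose that Assumption 2.1 holds and $|Z|=O(\gamma_n)$.

1. On the torus, if the points of $Z$ are at distance at least $\delta_Z\le1$ from each other, then $\mathcal E(Z)\le Ch_Z^\nu\big(1+(h_Z/\delta_Z)^{d/2}\big)$.
2. If $\tau^2$ is replaced by $\tau^2+nh_Z^{2s}$, then $\mathcal E(Z)\le Ch_Z^\nu$.

In particular, a grid achieves $O(m^{-\nu/d})$. Terenin et al. (2024) advocated separated inducing points for numerical stability. Our results show that separation matters in exact arithmetic too.

## 5 Exact Rates in the Plane

For $d=2$ and $\nu\le1/2$, we have $\alpha=1/(4+2\nu)$. The next theorem shows that needles then determine the rate, at least for $\nu\ge1/3$.

**Theorem 5.1.** Consider the setting of Theorem 4.1 on the two-dimensional torus, and fix $\eta>0$. With probability tending to one,
$$\mathcal E(Z)\le m^{-\nu/2+\eta}\min\big\{m^{1/(4+2\nu)},\sqrt{\gamma_n/m}\big\}\qquad\text{if }\tfrac13\le\nu\le\tfrac12,$$
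and $\mathcal E(Z)\le m^{1/4-\nu/2+\eta}$ if $\nu>1/2$.

The proof is in Appendix E.

**Remark 5.2.** For the exponential kernel ($\nu=1/2$), we obtain the following rates, up to factors $m^{o(1)}$.

| Budget | Grid | Random |
|---|---|---|
| $m\le n^{10/21}$ | $m^{-1/4}$ | $m^{-1/20}$ |
| $n^{10/21}\le m\le n^{2/3}$ | $m^{-1/4}$ | $n^{1/3}m^{-3/4}$ |

**Remark 5.3.** We have $1/(4+2\nu)<\nu/2$ exactly when $\nu>\sqrt2-1$. Above this threshold, Theorem 5.1 gives $\mathcal E(Z)\to0$ in probability. Below it, take $m=\lceil\sqrt n\rceil$. The two branches of the lower bound in Theorem 4.1 are then powers of $m$ with exponents
$$\frac1{4+2\nu}-\frac\nu2\qquad\text{and}\qquad\frac1{1+\nu}-\frac{1+\nu}2,$$
and both are positive. So the uniform error diverges polynomially, on the square as well as on the torus. By Corollary 4.2, it also diverges in a correctly specified GP model.

## 6 Conclusion

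The factor $\sqrt{\lambda_{\max}}$ in the bounds of Vakili et al. is necessary for Matérn kernels with evenly spread data and random inducing points. Their rates for $\lambda_{\max}\le\tau^2$ are unaffected.

Our lower bounds concern the worst case over the RKHS ball and draws from the prior. We make no claim for a single RKHS function fixed before $Z$ is drawn, or for $d=1$. Outside the range of Theorem 5.1, the exact exponent for $m<\gamma_n^{1/(1+2\alpha)}$ remains open.

## References

- Arcangéli, López de Silanes and Torrens (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.*
- Bauerschmidt (2013). A simple method for finite range decomposition of quadratic forms and Gaussian fields. *Probab. Theory Relat. Fields.*
- Burt, Rasmussen and van der Wilk (2020). Convergence of sparse variational inference in Gaussian processes regression. *JMLR.*
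- Calandriello, Carratino, Lazaric, Valko and Rosasco (2019). Gaussian process optimization with adaptive sketching: scalable and no regret. *COLT.*
- Driscoll and Fornberg (2002). Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*
- Edmunds and Triebel (1996). *Function Spaces, Entropy Numbers, Differential Operators.* Cambridge.
- Hangelbroek, Narcowich, Sun and Ward (2011). Kernel approximation on manifolds II: the $L_\infty$-norm of the $L_2$-projector. *SIAM J. Math. Anal.*
- Janz, Akhavan and Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- Krieg and Sonnleitner (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*
- Lattimore, Szepesvári and Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML.*
- Maran and Szepesvári (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.
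- Narcowich, Ward and Wendland (2006). Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.*
- Nielsen (2026). Failure of isotropic Bernstein inequalities for Gaussian and rational kernels. arXiv:2612.06542.
- Nieman, Szabó and van Zanten (2022). Contraction rates for sparse variational approximations in Gaussian process regression. *JMLR.*
- Oswald (2008). A counterexample concerning the $L_2$-projector onto linear spline spaces. *Math. Comp.*
- Pazy (1983). *Semigroups of Linear Operators and Applications to Partial Differential Equations.* Springer.
- Rudi, Camoriano and Rosasco (2015). Less is more: Nyström computational regularization. *NeurIPS.*
- Shadrin (2001). The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence. *Acta Math.*
- Terenin et al. (2024). Numerically stable sparse Gaussian processes via minimum separation using cover trees. *JMLR.*
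- Titsias (2009). Variational learning of inducing variables in sparse Gaussian processes. *AISTATS.*
- Travis and Ray (2023). Pointwise uncertainty quantification for sparse variational Gaussian process regression with a Brownian motion prior. *NeurIPS.*
- Vakili, Scarlett, Shiu and Bernacchia (2022). Improved convergence rates for sparse approximation methods in kernel-based learning. *ICML.*
- Williams and Seeger (2001). Using the Nyström method to speed up kernel machines. *NeurIPS.*

## Appendix A: Notation and Standard Facts

Let $\Pi$ and $Q$ be the projections onto $\mathcal H_\kappa$ that are orthogonal for $\|\cdot\|_k$ and $\|\cdot\|_A$, respectively. The function $u^\perp=u-\Pi u$ vanishes on $Z$, and the definition of $\lambda_{\max}$ gives
$$\|u^\perp\|_A^2\le(\tau^2+\lambda_{\max})\|u^\perp\|_k^2.\tag{2}$$
The posterior variances have the variational forms
$$\sigma_n(x)=\tau\sup_{u\in\mathcal H_k}\frac{|u(x)|}{\|u\|_A},\qquad\bar\sigma_n^2=P_Z^2+\sigma_\kappa^2.\tag{3}$$
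Here $\sigma_\kappa\le\sigma_n$ is the same supremum restricted to $\mathcal H_\kappa$, and $P_Z(x)=\sup_{\|u\|_k\le1}|u^\perp(x)|$. Also, $\tau\|V_n(x)\|\le\sigma_\kappa(x)$ (Vakili et al., 2022, Appendix C).

For the Matérn kernel, $\mathcal H_k$ is the Sobolev space $H^s$. We use three standard facts.

- **(F1)** For $0<a\le1$, $\|u\|_\infty\le C(a^{-d/2}\|u\|_2+a^\nu\|u\|_k)$. This is the Gagliardo–Nirenberg inequality.
- **(F2)** If $u$ vanishes on $Z$, then $\|u\|_2\le Ch_Z^s\|u\|_k$ and $\|u\|_\infty\le Ch_Z^\nu\|u\|_k$ (Arcangéli et al., 2007).
- **(F3)** The $i$-th singular value of the embedding $\mathcal H_k\to L^2(\mathcal X)$ is of order $i^{-s/d}$ (Edmunds and Triebel, 1996).

Under Assumption 2.1, (F1) with $a=\rho$ and (F2) give
$$\|\sigma_n\|_\infty\le C\rho^\nu=C\sqrt{\gamma_n/n},\qquad\lambda_{\max}\le C(1+nh_Z^{2s}).\tag{4}$$

Let $L=c_0^{-1}(\omega_0^2-\Delta)^s$, so that $\langle u,\phi\rangle_k=\int u\,L\phi$ for test functions $\phi$. Fix two smooth functions supported in $B(0,1)$.

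- The cutoff $\chi$ is radial and equals one for $|x|\le1/2$. On the cube, we adjust it on the remaining annulus so that its moments up to order $M+1$ vanish.
- The mollifier $\theta$ has integral one and vanishing moments of orders $1,\dots,j-1$. Thus $|1-\hat\theta(\omega)|\le C\min(1,|\omega|)^j$.

We write $\phi_{z,a}(x)=\phi((x-z)/a)$ and $\theta_a(x)=a^{-d}\theta(x/a)$. The next two lemmas are proved in Appendix F.

**Lemma A.1.** Let $\phi(x)$ be $\chi(x)$ or $\langle e,x\rangle\chi(x)$ for a unit vector $e$, and let $a\le1/8$. Then
$$\|L\phi_{z,a}\|_{L^2}\le Ca^{-p},\qquad\|L\phi_{z,a}\|_{L^1}\le Ca^{-2\nu},\qquad\|\phi_{z,a}\|_k\le Ca^{-\nu}.\tag{5}$$
For bumps with disjoint supports, $\|L\sum_zb_z\chi_{z,a}\|_{L^2}\le Ca^{-p}(\sum_zb_z^2)^{1/2}$. Under Assumption 2.1,
$$|\langle u,\phi_{z,a}\rangle_k|\le Cn^{-1/2}a^{-p}\|u\|_A,\tag{6}$$
$$|\langle u,\phi_{z,a}\rangle_k|\le Ca^{-2\nu}\|u\|_\infty+Cn^{-1/2}\|u\|_A.\tag{7}$$
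On the cube, (6) and (7) require $z\in[1/4,3/4]^d$ and $a^M\le n^{-1/2}$.

**Lemma A.2.** On the torus, for $a\le1/8$,
$$\int\|\chi_{z,a}u\|_k^2\,dz\le Ca^d\big(\|u\|_k^2+a^{-2s}\|u\|_2^2\big).\tag{8}$$
If every ball of radius $a$ contains at most $N$ terms of a finite sequence $(x_i)$, then
$$\sum_iu(x_i)^2\le CN\big(a^{-d}\|u\|_2^2+a^{2\nu}\|u\|_k^2\big).\tag{9}$$

## Appendix B: Proof of Theorem 3.1 (Confidence Interval)

The normal equations for $Tf$ read $\langle Tf,g\rangle_A=\sum_if(x_i)g(x_i)$ for $g\in\mathcal H_\kappa$. Hence
$$\langle Qf-Tf,g\rangle_A=\tau^2\langle\Pi f,g\rangle_k\le\tau\|\Pi f\|_k\|g\|_A .$$
Taking $g=Qf-Tf$ and using (3), we get
$$\|Qf-Tf\|_A\le\tau\|\Pi f\|_k,\qquad|Qf(x)-Tf(x)|\le\sigma_n(x)\|f\|_k.\tag{10}$$
The function $f-Qf$ is $A$-orthogonal to $\mathcal H_\kappa$, and $\|f-Qf\|_A\le\|f^\perp\|_A$. By (2),
$$\|f-Tf\|_A^2\le(\tau^2+\lambda_{\max})\|f^\perp\|_k^2+\tau^2\|\Pi f\|_k^2\le(\tau^2+\lambda_{\max})\|f\|_k^2.\tag{11}$$
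The first claim now follows from (3). The second holds because $\bar\mu_n(x)-Tf(x)$ is sub-Gaussian with parameter $R\|V_n(x)\|\le R\sigma_n(x)/\tau$. ∎

## Appendix C: Proofs of Theorem 3.2 and Corollary 3.3 (Needles)

We show that the coefficient of $k(\cdot,z_j)$ in $Qf$ can be very large, and that this forces a large uniform error. The constants $C$ in Steps 1 and 2 do not depend on $K_0$ or on the parameter $\eta$ introduced there. Once $K_0\ge1$ is fixed, we choose $t_0\le1/3$ so small that the needle lies in $B(z_0,h/2)$. Its points are at least $r$ apart.

**Step 1: The coefficient functional.** Let $e'=w_j/|w_j|$ and
$$\psi(x)=\frac1{|w_j|}\Big(\langle x-z_0,e'\rangle\chi_{z_0,h}(x)-\sum_{i<j}\langle w_i,e'\rangle\chi_{z_i,r}(x)\Big).$$
Then $\psi(z_j)=1$, and $\psi$ vanishes on the rest of $Z$. Since $\varepsilon r^{-p}=h^{1-p}$, inequality (6) gives
$$|\langle u,\psi\rangle_k|\le\frac{C(h^{1-p}+\varepsilon r^{-p})}{K\varepsilon\sqrt n}\|u\|_A\le\frac{C\|u\|_A}{K\sqrt n\,r^p}.$$
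Define $v\in\mathcal H_k$ by $\langle u,v\rangle_k=\langle Qu,\psi\rangle_k$ for all $u$. Taking $u=k(\cdot,z)$ shows that $v=\psi$ on $Z$. Since $Q$ is an $A$-contraction,
$$|\langle u,v\rangle_k|\le\frac{C\|u\|_A}{K\sqrt n\,r^p}.\tag{12}$$

**Step 2: A divided difference.** Choose $b_0,\dots,b_j$ with $b_j=1$ and $\sum_ib_ia_i^l=0$ for $0\le l<j$. Lagrange's formula gives $|b_i|\le C$. Let $\xi=\sum_ib_i\delta_{z_i}$, so that $\int v\,d\xi=1$.

Deleting the offsets $w_i$ changes $\hat\xi(\omega)$ by at most $CK\varepsilon|\omega|$. Taylor expansion along $e$ then gives
$$|\hat\xi(\omega)|\le C\min\{1,\ (r|\omega|)^j+K\varepsilon|\omega|\}.\tag{13}$$
Let $\ell=\eta h$ with $0<\eta\le1/2$, and put $\varphi=\xi*\theta_\ell$ and $g=k*(\xi-\varphi)$. Then
$$1=\int v\varphi+\langle g,v\rangle_k.\tag{14}$$
Assumption 2.1 and the inequality $1/n\le r^{2s}$ give
$$\frac{\|g\|_A^2}n\le C\int|\hat\xi(\omega)|^2\min(1,\ell|\omega|)^{2j}\big(|\omega|^{-4s}+r^{2s}|\omega|^{-2s}\big)\,d\omega .$$
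On the torus, this is a sum over $\omega\ne0$, because $\hat\xi(0)=0$. The estimates below hold for it too, by summing over dyadic shells.

The region $|\omega|>1/r$ contributes at most $Cr^{2s+2\nu}=Cr^{2p}$. For $|\omega|\le1/r$, the last factor is at most $2|\omega|^{-2p-d}$. The two terms in (13) then contribute at most constant multiples of
$$r^{2j}\int_{|\omega|\le1/r}\min(1,\ell|\omega|)^{2j}|\omega|^{2j-2p-d}\,d\omega\le\begin{cases}Cr^{2p},&j>p,\\Cr^{2p}\log(1/t),&j=p,\end{cases}$$
and, using $1<p\le j$,
$$K^2\varepsilon^2\int\min(1,\ell|\omega|)^{2j}|\omega|^{2-2p-d}\,d\omega\le CK^2\varepsilon^2\ell^{2p-2}=CK^2r^{2p}\eta^{2p-2}.$$
By the definition of $K$, it follows that $\|g\|_A\le CK\sqrt n\,r^p(K_0^{-1}+\eta^{p-1})$. By (12), we can fix $K_0$ large and $\eta$ small so that $|\langle g,v\rangle_k|\le1/2$.

**Step 3: The functional has large norm.** By (14), $\int v\varphi\ge1/2$. The function $\varphi$ is supported in $B(z_0,h)\subset\mathcal X$. From (13) and the rapid decay of $\hat\theta$,
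$$\|\varphi\|_2\le C\ell^{-d/2}\big((r/\ell)^j+K\varepsilon/\ell\big)\le CKt^ph^{-d/2}.$$
A point at distance $3h/4$ from $z_0$ is at least $h/4$ from $Z$, so $h\le4h_Z$. Hence $Z\setminus\{z_j\}$, on which $v$ vanishes, has fill distance at most $3h_Z$. By (F2) and Cauchy–Schwarz,
$$\|v\|_k\ge ch_Z^{-s}\|v\|_2\ge cK^{-1}h_Z^{-s}h^{d/2}t^{-p}.\tag{15}$$

**Step 4: The spike.** Take $f=v/\|v\|_k$. The functions $\psi$ and $\chi_{z_j,r}$ agree on $Z$, so
$$\|v\|_k=\langle Qf,\psi\rangle_k=\langle Qf-f,\chi_{z_j,r}\rangle_k+\langle f,\chi_{z_j,r}\rangle_k .$$
We have $\|Qf-f\|_A\le\|f\|_A\le C\sqrt n$. By (10) and (4), we also have $\|Qf-f\|_\infty\le\mathcal E(Z)+C\rho^\nu$. Applying (7) and (5), and using $\rho\le r$, we obtain
$$\|v\|_k\le Cr^{-2\nu}\big(\mathcal E(Z)+r^\nu\big).$$
Together with (15) and the identity $r^{2\nu}h^{d/2}t^{-p}=h^{s+\nu}t^{-d/2}$, this proves Theorem 3.2. ∎

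**Proof of Corollary 3.3.** Let $z_0$ be a point farthest from $Z$. Add a needle at $z_0$ with $h=\min(h_Z,1/8)$, $r=\rho$ and $j=\lfloor p\rfloor+1$. It is isolated, and $h_{Z'}\le h_Z\le Ch$.

By (4), $t^{-2s}=nh^{2s}\ge c\lambda_{\max}(Z)$, so $t\le t_0$ when $\lambda_{\max}(Z)$ is large. Theorem 3.2 gives
$$\mathcal E(Z')+\rho^\nu\ge ch^\nu t^{-d/2}=c\rho^\nu t^{-s}\ge c\rho^\nu\sqrt{\lambda_{\max}(Z)}.$$
For large $\lambda_{\max}(Z)$, the term $\rho^\nu$ on the left is absorbed. ∎

## Appendix D: Proofs for Section 4 (Random Inducing Points)

### D.1 Proof of Theorem 4.1

**Upper bounds.** Volume comparison and a union bound over grid cells show that, with probability tending to one,
$$c\rho\le cm^{-1/d}\le h_Z\le C(\log m/m)^{1/d}.$$
By (4), $1+\lambda_{\max}\le Cnh_Z^{2s}$. The bound on $\mathcal E(Z)$ follows from (1). The $L^2$ bound follows from (11) and Assumption 2.1. The bound on $\bar\sigma_n$ follows from (3), (4) and (F2).

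**The dimension count.** The worst-case squared error at $x$, integrated over $x$, is the squared Hilbert–Schmidt norm of $I-T:\mathcal H_k\to L^2(\mathcal X)$. Since $T$ has rank at most $m'$, (F3) gives
$$\mathcal E(Z)^2\ge c\sum_{i>m'}i^{-2s/d}\ge cm^{-2\nu/d}.\tag{16}$$

**Finding a needle.** Set $j=\lceil p\rceil$, $h=m^{-1/d}$ and $t=\max\{(\log m/m)^{1/q},\rho/h\}$. Then
$$t^{-d/2}=\min\big\{(m/\log m)^\alpha,\sqrt{\gamma_n/m}\big\}.$$
If $t>t_0$, then (16) already proves the theorem. So assume $t\le t_0$.

Pack $\Theta(m)$ disjoint cubes of side $4h$ into $[1/4,3/4]^d$. For one such cube, let $W$ be the set of $(j+1)$-tuples that, in some order, form a needle with $z_0$ in the concentric cube of side $2h$.

To bound the volume of $W$, first choose $z_0$. Next choose $z_1$ at a distance in $[2r,3r]$ from $z_0$, and let it define $e$. Each of the other $j-1$ points then ranges over a set of volume at least $cr\varepsilon^{d-1}$. Therefore
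$$|W|\ge ch^dr^d(r\varepsilon^{d-1})^{j-1}=cm^{-(j+1)}t^q .$$
Call a cube *good* if it contains exactly $j+1$ of the points $U_1,\dots,U_{m'}$, these all have index at most $m$, and they form a tuple in $W$. A cube is good with probability
$$\pi=\binom m{j+1}|W|\Big(1-\frac{4^d}m\Big)^{m'-j-1}\ge ct^q\ge\frac{c\log m}m .$$
Two given cubes are both good with probability at most
$$\binom m{j+1}^2|W|^2\Big(1-\frac{2\cdot4^d}m\Big)^{m'-2j-2}\le(1+o(1))\pi^2 .$$
The expected number of good cubes tends to infinity, so Chebyshev's inequality shows that one exists with probability tending to one. Its needle is isolated in every $Z$ allowed by Assumption 2.2.

On the cube, the hypothesis $n\le m^{O(1)}$ gives $h^M\le n^{-1/2}$ for a fixed $M$. So Theorem 3.2 applies, with $K\le C\sqrt{\log m}$, and yields
$$\mathcal E(Z)+r^\nu\ge\tilde\Omega\big(m^{-\nu/d}t^{-d/2}\big).$$
Finally, $r^\nu\le C\mathcal E(Z)$ by (16). ∎

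### D.2 Proof of Corollary 4.2

Condition on the inputs, the inducing points and the noise. The worst-case error at $x$ equals $\|k(\cdot,x)-\sum_iV_{n,i}(x)k(\cdot,x_i)\|_k$. This is also the conditional standard deviation of the Gaussian variable $f(x)-\bar\mu_n(x)$.

By continuity, it equals $\mathcal E(Z)$ at some $x$. There, the density of $f(x)-\bar\mu_n(x)$ is at most $1/(\sqrt{2\pi}\,\mathcal E(Z))$. An interval of length $2\delta\mathcal E(Z)$ therefore has probability less than $\delta$. ∎

### D.3 Proof of Proposition 4.3

Since $|Z|=O(\gamma_n)$, we have $h_Z\ge c\rho$. Define
$$\Gamma(Z)=\sup_{u\in\mathcal H_\kappa}\|u\|_\infty/\|u\|_2 .$$
For $\|f\|_k\le1$, write $f-Tf=f^\perp-Qf^\perp+(Qf-Tf)$. By (2) and (4), $\|Qf^\perp\|_2\le Cn^{-1/2}\|f^\perp\|_A\le Ch_Z^s$. The other two terms are bounded by (F2) and (10). Hence
$$\mathcal E(Z)\le C\big(h_Z^\nu+\Gamma(Z)h_Z^s\big).\tag{17}$$

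**Part 1.** We prove a Bernstein inequality of the type in Narcowich et al. (2006). Let $a=\delta_Z/8$. Split $u\in\mathcal H_\kappa$ as $u_1+u_2$, where $u_1$ contains the frequencies $|\omega|\le1/a$. Then $\|u_1\|_k\le Ca^{-s}\|u\|_2$ and $\|u_2\|_2\le Ca^s\|u\|_k$. By (9), $\sum_{z\in Z}u_2(z)^2\le Ca^{2\nu}\|u\|_k^2$.

The function $\psi=\sum_zu_2(z)\chi_{z,a}$ agrees with $u_2$ on $Z$, and Lemma A.1 gives $\|L\psi\|_2\le Ca^{-s}\|u\|_k$. Therefore
$$\|u\|_k^2=\langle u,u_1+\psi\rangle_k\le Ca^{-s}\|u\|_2\|u\|_k .$$
Now (F1) gives $\Gamma(Z)\le Ca^{-d/2}$, and we apply (17).

**Part 2.** The new regularizer is of order $nh_Z^{2s}$, and hence at least $c\lambda_{\max}$. The new norm satisfies $\|u\|_A^2\ge cn(\|u\|_2^2+h_Z^{2s}\|u\|_k^2)$. By (3) and (F1), the new exact posterior standard deviation is at most $Ch_Z^\nu$. Theorem 3.1 completes the proof. ∎

## Appendix E: Proof of Theorem 5.1 (Exact Rates in the Plane)

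Here $s=\nu+1$ and $p=2\nu+1$. Let $\alpha=1/(4+2\nu)$. By (17) and Theorem 4.1, it suffices to show, for every small $\eta>0$, that with probability tending to one,
$$\Gamma(Z)\le Cm^{1/2+\alpha+\eta}\quad(\tfrac13\le\nu\le\tfrac12),\qquad\Gamma(Z)\le Cm^{3/4+\eta}\quad(\nu>\tfrac12).$$
Since $\Gamma$ increases with $Z$, we may take $Z=\{U_1,\dots,U_{m'}\}$.

**Step 1: Geometry.** With probability tending to one, the following hold.

(i) Every $x$ has four points of $Z$ within distance $m^{-1/2}\log m$.

(ii) No three points of $Z$ have diameter at most $m^{-3/4-\eta}$.

(iii) All distinct $z_1,\dots,z_4\in Z$ satisfy
$$\Xi:=|z_2-z_1|^2\,|z_3-z_1|\,w\,|z_4-z_1|^2\ge m^{-4-\eta}.$$
Here differences are lifted to $[-1/2,1/2)^2$, and $w$ is the distance from $z_3$ to the line through $z_1$ and $z_2$.

Claims (i) and (ii) are union bounds. For (iii), note that $|z_3-z_1|\,w\ge|y_1y_2|$ in coordinates aligned with that line. Hence $\mathbb E\,\Xi^{-\vartheta}<\infty$ for every $\vartheta\in(0,1)$. By Markov's inequality, the failure probability is at most $Cm^{4-(4+\eta)\vartheta}$, which vanishes for $\vartheta$ close to one. Claim (iii) also shows that all pairwise distances exceed $m^{-3}$.

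**Step 2: Removing the cusp of the kernel.** We use the finite range decomposition of Bauerschmidt (2013). Let $F\ge0$ be an even Schwartz function whose Fourier transform is supported in $[-1,1]$, normalized so that $\int_0^\infty y^{2s-1}F(y)\,dy=c_0$. Let $F_y$ have Fourier coefficients $F(y\langle\omega\rangle)$. Then
$$k=\int_0^\infty y^{2s-1}F_y\,dy .$$
The Klein–Gordon equation has unit propagation speed, so $F_y$ vanishes outside $B(0,y)$. Summing Fourier coefficients gives $|F_y|\le Cy^{-2}$ and $|\nabla F_y|\le Cy^{-3}$ for $y\le1$.

Fix $x$ and $r\le1/8$, and let $g=\int_0^ry^{2s-1}F_y(\cdot-x)\,dy$. This function vanishes outside $B(x,r)$ and satisfies $|g|\le Cr^{2\nu}$. For $|z-z'|=\delta$,
$$|g(z)-g(z')|\le C\int_0^ry^{2\nu-1}\min(1,\delta/y)\,dy\le\begin{cases}C\delta^{2\nu}\log(3/\delta),&\nu\le1/2,\\C\delta r^{2\nu-1},&\nu>1/2.\end{cases}\tag{18}$$
The Fourier coefficients of $L(k(\cdot,x)-g)$ have modulus $c_0^{-1}\int_{r\langle\omega\rangle}^\infty y^{2s-1}F(y)\,dy$. So its $L^2$ norm is at most $C/r$.

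If a smooth $\psi$ agrees with $g$ on $Z$, then every $u\in\mathcal H_\kappa$ satisfies
$$|u(x)|=|\langle u,k(\cdot,x)-g+\psi\rangle_k|\le\big(C/r+\|L\psi\|_2\big)\|u\|_2.\tag{19}$$

**Step 3: Interpolation for $\nu\le1/2$.** Let $D$ be the distance from $x$ to its fourth nearest point in $Z$. For some $r\in\{D,D/8,D/64,D/512\}$, the annulus $r/8\le|z-x|<r$ contains no point of $Z$. Then $B(x,r)$ contains at most three points of $Z$, and they lie in $B(x,r/8)$.

Suppose there are three. Label them so that
$$a=|z_2-z_1|\ \le\ b=|z_3-z_1|\ \le\ |z_3-z_2|,$$
and let $w\le b$ be as in (iii). Put $G=Ca^{2\nu-1}\log m$. By (18), $|g(z_2)-g(z_1)|\le Ga$ and $|g(z_3)-g(z_1)|\le Gb$. We construct two interpolants, both supported in $B(x,r)$.

- Let $l$ be the affine interpolant of $g-g(z_1)$ at all three points, so that $|\nabla l|\le3Gb/w$. Take $\psi=g(z_1)\chi_{x,r}+l\,\chi_{z_1,r/2}$. By (5), $\|L\psi\|_2\le C/r+CG(b/w)r^{-2\nu}$.
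- Let $l$ interpolate only at $z_1$ and $z_2$, with $|\nabla l|\le G$. Take $\psi=g(z_1)\chi_{x,r}+l\,\chi_{z_1,2b}+\beta\chi_{z_3,b}$, where $\beta$ corrects the value at $z_3$ and satisfies $|\beta|\le2Gb$. By (5), $\|L\psi\|_2\le C/r+CGb^{-2\nu}$.

If there are two points, use the first construction with $|\nabla l|\le G$, and set $b=w=r$. If there is at most one, use a multiple of $\chi_{x,r}$, and set $a=b=w=r$. In every case, (19) gives
$$\frac{|u(x)|}{\|u\|_2}\le C(\log m)\,a^{2\nu-1}\min\big\{b^{-2\nu},\ (b/w)r^{-2\nu}\big\}.$$
The four points nearest to $x$ are within $1024r$ of each other, so (iii) gives $a^2bwr^2\ge cm^{-4-\eta}$.

Bound the minimum by the geometric mean with weights $1-\alpha$ and $\alpha$. Using $(4+2\nu)\alpha=1$, we find
$$a^{2\nu-1}b^{-2\nu(1-\alpha)}(b/w)^\alpha r^{-2\nu\alpha}=(a^2bwr^2)^{-\alpha}\,(a/b)^{2\alpha+2\nu-1}\,r^{(2-2\nu)\alpha}.$$
For $1/3\le\nu\le1/2$, we have $2\alpha+2\nu\ge2/5+2/3>1$, so the middle factor is at most one. Using (i) for the last factor, we obtain
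$$\Gamma(Z)\le\tilde O\big(m^{(4+\eta)\alpha-(1-\nu)\alpha}\big)=\tilde O\big(m^{1/2+\alpha+\eta\alpha}\big).$$

**Step 4: The case $\nu>1/2$.** Choose $r$ in the same way, starting from the *third* nearest point. By (ii), $r\ge cm^{-3/4-\eta}$. At most two points need to be interpolated, and (18) allows $|\nabla l|\le Cr^{2\nu-1}$. The first construction gives $\|L\psi\|_2\le C/r$. By (19), $\Gamma(Z)\le Cm^{3/4+\eta}$. ∎

## Appendix F: Proofs of Auxiliary Lemmas

### F.1 Proof of Lemma A.1 (Bump Functions)

For integer powers of $\omega_0^2-\Delta$, the $L^1$ and $L^2$ bounds follow by scaling, including the bound for disjoint sums. For fractional powers, apply the moment inequality
$$\|(\omega_0^2-\Delta)^\vartheta u\|\le C\|u\|^{1-\vartheta}\|(\omega_0^2-\Delta)u\|^\vartheta,\qquad0<\vartheta<1,$$
which holds in both spaces (Pazy, 1983, Section 2.6). The last bound in (5) follows from $\|\phi\|_k^2=\int\phi\,L\phi$. Hölder's inequality and Assumption 2.1 then bound $\int_{\mathcal X}u\,L\phi_{z,a}$ as required in (6) and (7).

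On the cube, it remains to bound the integral outside $\mathcal X$. The operator $L$ is a differential operator composed with convolution by a Bessel kernel. Away from the origin, its kernel is therefore smooth, with exponentially decaying derivatives. Taylor expansion and the vanishing moments of $\phi$ give
$$\|L\phi_{z,a}\|_{L^1(\mathbb R^d\setminus\mathcal X)}\le Ca^M\le Cn^{-1/2}.$$
This suffices, since $\sup_{\mathbb R^d}|u|\le C\|u\|_k\le C\|u\|_A$. ∎

### F.2 Proof of Lemma A.2 (Localization)

Parseval's identity in $z$ gives
$$\int|\widehat{\chi_{z,a}u}(\omega)|^2\,dz=\sum_{\omega'}|\widehat{\chi_{0,a}}(\omega')|^2|\hat u(\omega-\omega')|^2 .$$
Multiply by $\langle\omega\rangle^{2s}\le C(\langle\omega-\omega'\rangle^{2s}+\langle\omega'\rangle^{2s})$, sum over $\omega$, and use (5). This proves (8).

For (9), note that
$$\sum_iu(x_i)^2\le Ca^{-d}\int\sum_{i:\,|x_i-z|\le a/2}u(x_i)^2\,dz\le CNa^{-d}\int\|\chi_{z,a}u\|_\infty^2\,dz,$$
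and apply (F1) and (8). ∎

### F.3 Proof of Lemma 2.3 (Datasets and Sampling Rules)

**Part 1.** Let $\Sigma=\mathbb E[k(\cdot,x)\otimes k(\cdot,x)]$, let $\hat\Sigma$ be its empirical version, and put $S=\Sigma+(\tau^2/n)I$. By (F1) with $a=\rho$, we have $\langle k(\cdot,x),S^{-1}k(\cdot,x)\rangle_k\le C\gamma_n$ for all $x\in\mathcal X$. The operator Bernstein inequality (Rudi et al., 2015, Proposition 8) then gives
$$\|S^{-1/2}(\hat\Sigma-\Sigma)S^{-1/2}\|=O\big(\sqrt{\gamma_n\log n/n}\big)=o(1)$$
with probability $1-O(1/n)$. On this event, $\|u\|_A^2=(1+o(1))(n\|u\|_2^2+\tau^2\|u\|_k^2)$, uniformly in $u$.

**Part 2.** The claim for uniform subsamples is immediate. The leverage score of $x_i$ at ridge $\lambda$ is
$$\sup_u\frac{u(x_i)^2}{\sum_lu(x_l)^2+\lambda\|u\|_k^2}.$$
By Part 1, the denominator is of order $n(\|u\|_2^2+a^{2s}\|u\|_k^2)$, where $a=(\lambda/n)^{1/(2s)}$. Fact (F1) and the test function $\chi_{x_i,a/8}$ show that every score is of order $a^{-d}/n$. So all inclusion probabilities agree up to constant factors.

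Give the inputs independent uniform marks, and include each input whose mark is below its inclusion probability. Sorted by their marks, the inputs are still i.i.d. uniform. Binomial concentration now gives Assumption 2.2.

**Part 3.** We first compare the two variances when $\lambda_{\max}\le\tau^2$; see also Calandriello et al. (2019). We avoid the inequality $\sigma_n\le\bar\sigma_n$ stated in Vakili et al. (2022, Lemma G.1), because (3) gives the reverse inequality at inducing points. A constant-factor version suffices, both here and for their rates.

By (2) and (3), $P_Z\le\sqrt2\,\sigma_n$, so $\bar\sigma_n\le2\sigma_n$. Conversely, $\|u^\perp\|_k\le\|u\|_A/\tau$ and $\|\Pi u\|_A\le(1+\sqrt2)\|u\|_A$. Hence $\sigma_n\le(1+\sqrt2)\sigma_\kappa+P_Z\le3\bar\sigma_n$. The selection rule therefore ensures that
$$\sigma_{i-1}(x_i)\ge\tfrac16\|\sigma_{i-1}\|_\infty\ge\tfrac16\|\sigma_n\|_\infty.\tag{20}$$
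The chain rule for determinants and Hadamard's inequality in the Fourier basis give
$$\sum_i\log\Big(1+\frac{\sigma_{i-1}^2(x_i)}{\tau^2}\Big)=\log\det\Big(I+\frac{k_{X_n,X_n}}{\tau^2}\Big)\le\sum_\omega\log\Big(1+\frac{n\hat k(\omega)}{\tau^2}\Big)\le C\gamma_n .$$
With (20), this yields $\|\sigma_n\|_\infty\le C\rho^\nu$.

*Lower inequality.* By (3), $u(z)^2\le C\rho^{2\nu}\|\chi_{z,a}u\|_A^2$. Integrating over $z$ and using (8), we get
$$\|u\|_2^2\le C\rho^{2\nu}a^d\|u\|_A^2+C(\rho/a)^{2\nu}\|u\|_2^2 .$$
Taking $a$ to be a large multiple of $\rho$ gives $n\|u\|_2^2\le C\|u\|_A^2$.

*Upper inequality.* Since $\int\|\chi_{z,\rho}\|_A^2\,dz\le C\rho^{-2\nu}$, (3) gives $\|\sigma_n\|_\infty\ge c\rho^\nu$. Fix $i$, and let $u$ attain the supremum in (3) for $\sigma_{i-1}(x_i)$. Normalize it so that $u(x_i)>0$ and
$$\sum_{l<i}u(x_l)^2+\tau^2\|u\|_k^2=\tau^2 .$$
By (20), $u(x_i)\ge c\max\{\|u\|_\infty,\rho^\nu\}$. Moreover, $\|u-u*\theta_a\|_\infty\le Ca^\nu$ and $\|\nabla(u*\theta_a)\|_\infty\le C\|u\|_\infty/a$. Taking $a$ to be a small multiple of $\rho$ shows that $u\ge c\rho^\nu$ on a ball $B(x_i,c'\rho)$.

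By the normalization, this ball contains at most $C\rho^{-2\nu}$ earlier inputs. Applying this to the last input in any ball of radius $c'\rho/2$ shows that each such ball contains at most $C\rho^{-2\nu}$ inputs. Inequality (9) now gives $\sum_iu(x_i)^2\le C(n\|u\|_2^2+\|u\|_k^2)$ for every $u\in\mathcal H_k$. ∎
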